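# LOWER BOUNDS FOR QUASINORMAL REFORMULATIONS IN NONLINEAR SECOND-ORDER CONE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** In nonlinear second-order cone programming, quasinormality implies a local error bound. We ask whether the converse can be enforced by rewriting the constraints. We give three polynomial constraints over three-dimensional Lorentz cones that satisfy the error bound, but whose feasible set has no quasinormal $C^1$ reformulation at the origin. This holds for any number and dimensions of Lorentz blocks, and even with auxiliary variables, provided that they can be chosen as Lipschitz functions of the original ones. The example is the rank-two case of a sharp result for symmetric cones. For Lorentz blocks, quasinormality is equivalent to an error bound for every subsystem of blocks. Every system with an error bound over symmetric cones of rank at most $r$ has a Lipschitz reformulation with this hereditary property over cones of rank at most $r+1$. For every $r$, we construct a system for which rank $r$ does not suffice, although it does suffice if Lipschitz dependence is weakened to Hölder dependence with any exponent below one. Without auxiliary variables, $m$ scalar inequalities may require rank $\lceil m/2\rceil$.

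**Key words.** Nonlinear second-order cone programming, quasinormality, error bound, symmetric cones, lifts

**MSC codes.** 90C30, 90C46, 90C22

## 1. Introduction.

A constraint qualification is a property of the functions that describe a feasible set, so it may be gained or lost when the set is described differently. Several weak conditions are known to become strong ones in this way. Under the constant rank condition, a nonlinear program can be rewritten locally so that the Mangasarian–Fromovitz condition holds [14]. In reducible conic programming, a constant rank assumption on one face leads to an equivalent problem satisfying Robinson's condition [1].

Quasinormality, due to Hestenes [12], and its relaxed version [3] are weak conditions that keep the dual sequences of augmented Lagrangian methods bounded. For nonlinear programs with locally Lipschitz derivatives, relaxed quasinormality is equivalent to a local error bound [2]. Dos Santos and da Silveira [16] extended both conditions to nonlinear second-order cone programming (NSOCP). They proved that quasinormality implies relaxed quasinormality (RQN), and that RQN gives a local error bound and bounded dual sequences.

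The example that separates the two conditions in [16] has a half-line as its feasible set, so the separation disappears once the constraints are rewritten. This suggests a strengthening of the theory: perhaps every NSOCP system with an error bound can be made quasinormal. For scalar constraints this turns out to be true. One auxiliary variable and one two-dimensional Lorentz block per constraint suffice (Corollary 5.2).

Our main result is that it is false for NSOCP. The system

$$x\in\mathbb L_3,\qquad (y_0,2y_1,2y_2)\in\mathbb L_3,\qquad t^2x-y\in\mathbb L_3 \tag{1.1}$$

in the variables $(t,x,y)\in\mathbb R\times\mathbb R^3\times\mathbb R^3$ satisfies RQN at every feasible point. Yet its feasible set has no quasinormal reformulation at the origin. A reformulation may use arbitrary $C^1$ functions, any finite number of Lorentz blocks of any dimensions, changes of coordinates, and auxiliary variables. We require only that the new variables can be chosen as Lipschitz functions of the old ones.

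We also determine how much larger the cones must be. Scalar inequalities and Lorentz cones are the symmetric cones of ranks one and two. For them, quasinormality amounts to an error bound for every subsystem of blocks (Theorem 3.1). This *hereditary error bound* makes sense in every rank, and it is the property we study for higher ranks. We do not claim that it agrees with the spectral condition proposed for semidefinite programming in [15]. For systems with a local error bound, the rank needed in the worst case to obtain the hereditary error bound is as follows.

| Given system | Rewriting allowed | Rank needed | Reference |
|---|---|---|---|
| symmetric cones of rank at most $r$ | Lipschitz reformulation | exactly $r+1$ | Theorems 4.4 and 5.1 |
| $m\ge3$ scalar inequalities whose gradients are nonzero and have distinct directions | original variables only | exactly $\lceil m/2\rceil$ | Theorem 6.1 |

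The Lipschitz requirement in the first line is sharp on the Hölder scale (Proposition 5.3). As a by-product, we show that the quasinormality of Guo, Ye, and Zhang [11] implies that of [16], which answers one of the two questions left open there.

The closest lower bounds come from the theory of linear lifts of convex sets. Such lifts correspond to cone factorizations [10]. Fawzi [8] proved that the $3\times3$ semidefinite cone has no second-order cone lift, and Averkov [4] and Saunderson [17] extended this to higher ranks using Ramsey's theorem. Those results say that a set cannot be represented at all with certain cones, whereas our sets are *defined* with the cones in question. The new step is Lemma 4.3. It shows that a constraint qualification for a nonlinear reformulation forces a factorization through *proper faces* of its cones, which have smaller rank. The Ramsey argument of [4, 17] then applies.

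Section 2 fixes the setting, and Section 3 relates quasinormality to subsystems. Section 4 proves the main lower bound, and Section 5 shows that it is sharp. Section 6 treats descriptions in the original variables, and Section 7 gives a consequence for dual boundedness.

***Notation.*** Spaces are finite-dimensional and Euclidean. We write $\Pi_C$, $\operatorname{ri}C$ and $C^*$ for the projection, the relative interior and the dual cone, and $\mathcal T_C(x)$ for the contingent cone. The space $\mathbb S^r$ of real symmetric $r\times r$ matrices carries the Frobenius norm, and $\mathbb S^r_+=\{X:X\succeq0\}$. Faces are nonempty.

## 2. Preliminaries and the reformulation problem.

A symmetric cone is the cone of squares of a Euclidean Jordan algebra, and its rank is the rank of the algebra. Up to isomorphism, the only cone of rank one is $\mathbb L_1:=\mathbb R_+$. The cones of rank two are the Lorentz cones $\mathbb L_m:=\{(y_0,\widehat y)\in\mathbb R\times\mathbb R^{m-1}:y_0\ge\|\widehat y\|\}$ with $m\ge2$. The cone $\mathbb S^r_+$ has rank $r$, rank is additive over products, and we give $\{0\}$ rank zero. We use two standard facts [7, 9], both elementary for Lorentz and semidefinite cones.

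* **(F1)** Every face of a symmetric cone is a symmetric cone, self-dual in its own span. A proper face has strictly smaller rank.
* **(F2)** A symmetric cone has finitely many faces up to orthogonal transformations of the ambient space.

A *system* is a finite family of constraints, or *blocks*,

$$G_j(x)\in K_j,\qquad j=1,\dots,p, \tag{2.1}$$

where each $K_j$ is a symmetric cone with nonempty interior and each $G_j$ is $C^1$. The *rank* of the system is the largest rank of the cones $K_j$. Thus NSOCP systems are those of rank at most two. Equations can be written as pairs of inequalities or as $(0,h(x))\in\mathbb L_m$.

For $J\subseteq\{1,\dots,p\}$, put $G_J:=(G_j)_{j\in J}$, $K_J:=\prod_{j\in J}K_j$, and

$$\Omega_J:=G_J^{-1}(K_J),\qquad \psi_J(x):=\operatorname{dist}(G_J(x),K_J).$$

We omit the subscript for the full system.

DEFINITION 2.1. *The subsystem $J$ has an* error bound *at $\bar x\in\Omega$ if there is $\kappa>0$ such that $\operatorname{dist}(x,\Omega_J)\le\kappa\psi_J(x)$ for all $x$ near $\bar x$. The system has a* hereditary error bound *(HEB) at $\bar x$ if every subsystem has an error bound there.*

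Robinson's condition for the subsystem $J$ asks that $G_J(\bar x)+DG_J(\bar x)d\in\operatorname{int}K_J$ for some $d$. It implies the error bound for that subsystem [6, Theorem 2.87].

DEFINITION 2.2. *A* reformulation *of $\Omega$ at $\bar x$ consists of a system $F_j(z)\in K'_j$ with feasible set $Z$, a point $\bar z\in Z$, and maps $\pi$ and $\sigma$ such that:*

*(i) $\pi$ is $C^1$ near $\bar z$, and $\pi(z)\in\Omega$ for all $z\in Z$ near $\bar z$;*

*(ii) $\sigma(\bar x)=\bar z$, and for all $x\in\Omega$ near $\bar x$ we have $\sigma(x)\in Z$ and $\pi(\sigma(x))=x$.*

*The reformulation is* Lipschitz*, or* $\alpha$-Hölder*, if $\sigma$ has that property. It is a* description *if $\pi$ and $\sigma$ are the identity, so that $Z$ and $\Omega$ coincide near $\bar x$. Constraint qualifications for a reformulation refer to the point $\bar z$.*

Local diffeomorphisms, slack variables, and the usual splitting of a Lorentz cone into three-dimensional ones all give Lipschitz reformulations. If $\sigma$ is Lipschitz, its difference quotients are bounded, so every direction in $\mathcal T_\Omega(x)$ is the image under $D\pi(\sigma(x))$ of a direction in $\mathcal T_Z(\sigma(x))$. Hence $\sigma$ cannot turn a nonstationary point into a stationary one. See [13] for a general study of such effects.

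We now recall the conditions of [16] for NSOCP systems. For $y=(y_0,\widehat y)$, let $\lambda_\pm(y):=y_0\pm\|\widehat y\|$ and $u_\pm(y):=\frac12(1,\pm\widehat y/\|\widehat y\|)$, where any unit vector may replace $\widehat y/\|\widehat y\|$ if $\widehat y=0$. Put

$$q_j(x):=\Pi_{K_j}(-G_j(x)),\qquad d_j(x):=\|q_j(x)\|=\operatorname{dist}(G_j(x),K_j),\qquad b_j(x):=\operatorname{dist}(q_j(x),\operatorname{bd}K_j).$$

Consider pairs formed by a multiplier $\mu\in K\setminus\{0\}$ and a sequence $x^k\to\bar x$ such that

$$\sum_{j=1}^pDG_j(\bar x)^T\mu_j=0. \tag{2.2}$$

The point $\bar x\in\Omega$ is *quasinormal* if no such pair satisfies the following conditions for large $k$:

* **(Q1)** $G_j(x^k)\in\operatorname{int}(-K_j)$ whenever $\mu_j\in\operatorname{int}K_j$;
* **(Q2)** $G_j(x^k)\notin K_j$ and $u_-(G_j(x^k))\to u_+(\mu_j)$ whenever $\mu_j\in\operatorname{bd}K_j\setminus\{0\}$.

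For the relaxed condition, let $w_k$ be the least of the numbers $b_j(x^k)$ with $\mu_j\in\operatorname{int}K_j$ and $d_j(x^k)$ with $\mu_j\in\operatorname{bd}K_j\setminus\{0\}$. Then $\bar x$ satisfies *RQN* if no pair has all of these properties:

* $w_k>0$ for large $k$;
* $q_j(x^k)/d_j(x^k)\to\mu_j/\|\mu_j\|$ and $b_j(x^k)=o(w_k)$ whenever $\mu_j\in\operatorname{bd}K_j\setminus\{0\}$;
* $d_j(x^k)=o(w_k)$ whenever $\mu_j=0$.

The next lemma collects Theorems 5.2, 6.8 and 6.16 of [16] and statements established in their proofs.

LEMMA 2.3. *Let $\bar x$ be feasible for an NSOCP system.*

*(a) A pair excluded by RQN satisfies (Q1) and (Q2). Quasinormality implies RQN, and RQN implies the error bound.*

*(b) If the subsystem $J$ has no error bound at $\bar x$, there are $x^k\to\bar x$ with $\psi_J(x^k)>0$ and a unit vector $\mu\in K_J$ such that $DG_J(\bar x)^T\mu=0$ and $q_j(x^k)/\psi_J(x^k)\to\mu_j$ for $j\in J$.*

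## 3. Quasinormality and error bounds for subsystems.

We first express both conditions in metric terms. The second equivalence below is the conic counterpart of a result in [2].

THEOREM 3.1. *At a feasible point of an NSOCP system, quasinormality is equivalent to HEB, and RQN is equivalent to the error bound for the full system.*

*Proof.* Quasinormality passes to subsystems, because a multiplier of a subsystem can be extended by zeros. Both forward implications therefore follow from Lemma 2.3(a).

Conversely, let a pair satisfy (2.2), (Q1) and (Q2), and put $J:=\{j:\mu_j\ne0\}$. If $\mu_j\in\operatorname{int}K_j$, set $\nu_j^k:=\mu_j$. Since $G_j(x^k)\in-K_j$, there is $c_j>0$ with $\langle\nu_j^k,G_j(x^k)\rangle\le-c_jd_j(x^k)$. For the other $j\in J$, set $\nu_j^k:=\lambda_+(\mu_j)u_-(G_j(x^k))\in K_j$. Then $\nu_j^k\to\mu_j$ and

$$\langle\nu_j^k,G_j(x^k)\rangle=\tfrac12\lambda_+(\mu_j)\lambda_-(G_j(x^k))\le-\tfrac12\lambda_+(\mu_j)d_j(x^k).$$

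Hence there is $c>0$ such that, for every sequence $y^k\to\bar x$ in $\Omega_J$,

$$0<c\,\psi_J(x^k)\le\sum_{j\in J}\langle\nu_j^k,G_j(y^k)-G_j(x^k)\rangle=o(\|y^k-x^k\|). \tag{3.1}$$

The last estimate uses (2.2) and the continuity of $DG$. Taking for $y^k$ a point of $\Omega_J$ nearest to $x^k$ shows that the subsystem $J$ has no error bound.

If the pair is one excluded by RQN, then $w_k\le\psi_J(x^k)$, and so $\psi(x^k)\le2\psi_J(x^k)$ for large $k$. Taking for $y^k$ in (3.1) a point of $\Omega$ nearest to $x^k$ shows that the full system has no error bound. ∎

The condition of Guo, Ye, and Zhang [11], in the form considered in [16], excludes the following situation. There are $x^k\to\bar x$, points $y^k\in K$ tending to $G(\bar x)$, and normal vectors $\zeta^k$ to $K$ at $y^k$ tending to some $\zeta\ne0$, such that $DG(\bar x)^T\zeta=0$ and $\zeta_i[G(x^k)-y^k]_i>0$ for every coordinate $i$ with $\zeta_i\neq0$.

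COROLLARY 3.2. *For NSOCP systems, the condition of Guo, Ye, and Zhang implies quasinormality.*

*Proof.* If quasinormality fails, some subsystem $J$ has no error bound. Take $x^k$ from Lemma 2.3(b) and let $y^k:=\Pi_K(G(x^k))$. Put $\zeta_j^k:=-q_j(x^k)/\psi_J(x^k)$ for $j\in J$ and $\zeta_j^k:=0$ otherwise. For $j\in J$ we have $G_j(x^k)-y_j^k=\psi_J(x^k)\zeta_j^k$. This gives both the normality of $\zeta^k$ and, for large $k$, the sign conditions. ∎

The lower bounds use HEB only through the following standard consequence of an error bound. For a system of any rank and $x\in\Omega$, define

$$N_j(x):=K_j\cap G_j(x)^\perp,\qquad N_J(x):=\prod_{j\in J}N_j(x),\qquad T_J(x):=\{d:DG_J(x)d\in N_J(x)^*\}.$$

Each $N_j(x)$ is a face of $K_j$, and $N_J(x)^*$ is the tangent cone to $K_J$ at $G_J(x)$.

LEMMA 3.3. *Suppose that the subsystem $J$ has an error bound at $\bar x$ with constant $\kappa$. Then, for all $x\in\Omega$ near $\bar x$, we have $\mathcal T_{\Omega_J}(x)=T_J(x)$, and every $a\in T_J(x)^*$ can be written as $a=DG_J(x)^T\mu$ with $\mu\in N_J(x)$ and $\|\mu\|\le\kappa\|a\|$.*

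*Proof.* Apply the error bound at $x+sd$, divide by $s$, and let $s\downarrow0$. This gives

$$\operatorname{dist}(d,\mathcal T_{\Omega_J}(x))\le\kappa\operatorname{dist}(DG_J(x)d,N_J(x)^*).$$

Since $\mathcal T_{\Omega_J}(x)\subseteq T_J(x)$ always holds, the two cones coincide. For $a\in T_J(x)^*$ and every $d$, it follows that

$$-\langle a,d\rangle\le\|a\|\operatorname{dist}(d,T_J(x))\le\max\{-\langle DG_J(x)^T\mu,d\rangle:\mu\in N_J(x),\ \|\mu\|\le\kappa\|a\|\}.$$

The representation of $a$ follows by separation. ∎

## 4. A lower bound for Lipschitz reformulations.

In this section, we construct for every $r\ge1$ a system of rank $r$ whose error bound cannot be made hereditary by a Lipschitz reformulation of the same rank.

### 4.1. The example.

For $Y\in\mathbb S^r$, let $y_0:=(\operatorname{tr}Y)/r$, and define

$$C_r:=\{Y\in\mathbb S^r:\sqrt2\,\|Y-y_0I\|\le y_0\}.$$

The linear isomorphism $Y\mapsto(y_0,\sqrt2(Y-y_0I))$ identifies $C_r$ with $\mathbb L_{r(r+1)/2}$, and we regard $Y\in C_r$ as a Lorentz block in this way. The cone $C_r$ has nonempty interior. Moreover, $\lambda_{\min}(Y)\ge(1-2^{-1/2})y_0$ on $C_r$, so there is $c>0$ such that

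$$Y\succeq c\|Y\|I\qquad\text{for all }Y\in C_r. \tag{4.1}$$

Let $\Omega^r$ be the set of $(t,X,Y)\in\mathbb R\times\mathbb S^r\times\mathbb S^r$ satisfying

$$X\succeq0,\qquad Y\in C_r,\qquad t^2X-Y\succeq0. \tag{4.2}$$

This system has rank $r$. For $r=2$, it becomes (1.1) when $x\in\mathbb R^3$ is identified with $\left(\begin{smallmatrix}x_0+x_1&x_2\\x_2&x_0-x_1\end{smallmatrix}\right)$.

PROPOSITION 4.1. *System (4.2) has an error bound at every feasible point.*

*Proof.* Let $t$ range over a bounded set, and let $\psi$ be the residual at $(t,X,Y)$. Let $X'$ and $Y'$ be the projections of $X$ onto $\mathbb S^r_+$ and of $Y$ onto $C_r$. Then $\|X-X'\|$, $\|Y-Y'\|$ and $\delta:=\operatorname{dist}(t^2X'-Y',\mathbb S^r_+)$ are all $O(\psi)$.

If $c\|Y'\|\le\delta$, set $Y'':=0$. Otherwise, set $Y'':=(1-\delta/(c\|Y'\|))Y'$, so that $Y'-Y''\succeq\delta I$ by (4.1). In both cases $(t,X',Y'')\in\Omega^r$ and $\|Y'-Y''\|\le\delta/c$. ∎

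### 4.2. Factorization through proper faces.

The first lemma is a version of the combinatorial obstruction of Averkov [4] and Saunderson [17, Lemma 4.4]. We include a proof for completeness.

LEMMA 4.2. *Let $E_j$, $j\in D$, be finitely many symmetric cones of rank at most $r-1$. For each $i\in\mathbb N$, let $a_j^i$ be a linear functional that is nonnegative on $E_j$. For each $S\subset\mathbb N$ with $|S|=r-1$, let $h_j(S)\in E_j$. Then the equivalence*

$$\sum_{j\in D}a_j^i(h_j(S))=0\iff i\in S$$

*cannot hold for all $i$ and $S$.*

*Proof.* Suppose that it does. For finite $S\subset\mathbb N$, let $E_j(S)$ be the face of $E_j$ on which all $a_j^i$ with $i\in S$ vanish. Then $h_j(S)\in E_j(S)$ when $|S|=r-1$. By the infinite Ramsey theorem, there is an infinite set $H\subseteq\mathbb N$ such that, for $S\subset H$ with $|S|\le r$, the rank of $E_j(S)$ depends only on $j$ and $|S|$.

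Fix $S\subset H$ with $|S|=r-1$, and fix $i\in H\setminus S$. For each $j$, the ranks attached to the sizes $0,\dots,r$ are nonincreasing and lie in $\{0,\dots,r-1\}$. Hence they agree for two consecutive sizes $s$ and $s+1$. Choose $S'\subseteq S$ with $|S'|=s$. By (F1),

$$h_j(S)\in E_j(S)\subseteq E_j(S')=E_j(S'\cup\{i\}).$$

Thus $a_j^i(h_j(S))=0$ for every $j$, although $i\notin S$. ∎

The next lemma is the main step. Its proof separates the blocks that remain strictly feasible as $t\to0$ from those that are confined to proper faces. It then shows that the former contribute nothing to certain dual certificates.

LEMMA 4.3. *Suppose that $\Omega^r$ has a Lipschitz reformulation at the origin, with cones $K'_j$, that satisfies HEB. Then there exist an index set $D$, proper faces $E_j$ of $K'_j$ and maps $h_j:\mathbb S^r_+\to E_j$ for $j\in D$, a nonempty open set $U\subseteq\mathbb R^r\setminus\{0\}$, and linear functionals $a_j^v$, nonnegative on $E_j$, such that*

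$$v^TXv=\sum_{j\in D}a_j^v(h_j(X)) \tag{4.3}$$

*for all $v\in U$ and all $X\succeq0$ with $U\cap\ker X\ne\varnothing$. If $r=1$, then (4.3) holds for all $v\in U$ and $X\ge0$.*

*Proof.* We use the notation of Definition 2.2. The cones $N_j(z)$ and $T_J(z)$ refer to the reformulation, and $\kappa$ is a common constant for its error bounds.

*Step 1: Linearization along the $t$-axis.* Take $t_k\downarrow0$, and put $\varepsilon_k:=t_k^2$ and $z^k:=\sigma(t_k,0,0)$. Then $z^k\to\bar z$. By (F2) and compactness, we may pass to a subsequence along which $N_j(z^k)=O_j^kN_j$, where $N_j$ is a fixed face of $K'_j$ and the orthogonal maps $O_j^k$ converge. Define

$$A_j^k:=\Pi_{\operatorname{span}N_j}(O_j^k)^TDF_j(z^k).$$

These maps converge to limits $A_j$. Since $N_j$ is self-dual in its span,

$$T_J^k:=T_J(z^k)=\{d:A_j^kd\in N_j\text{ for all }j\in J\}.$$

We write $T^k$ for the cone of the full system. For large $k$, Lemma 3.3 gives $T^k=\mathcal T_Z(z^k)$. It also shows that every linear functional $a$ that is nonnegative on $T_J^k$ has the form

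$$a(d)=\sum_{j\in J}\langle\mu_j,A_j^kd\rangle,\qquad\mu_j\in N_j,\quad\|\mu\|\le\kappa\|a\|. \tag{4.4}$$

*Step 2: Limits of the map $\sigma$.* Let $M:=\{(X,Y):Y\in C_r,\ X-Y\succeq0\}$. For $(X,Y)\in M$ and $s>0$, the point $(t_k,sX,s\varepsilon_kY)$ lies in $\Omega^r$. Fix a large $k$ and consider the maps

$$(X,Y)\longmapsto\frac{\sigma(t_k,sX,s\varepsilon_kY)-z^k}{s}.$$

On each bounded subset of $M$ they are defined for small $s$. They vanish at the origin and are uniformly Lipschitz. By the Arzelà–Ascoli theorem, they converge along some sequence $s\downarrow0$ to a map $\sigma_k:M\to T^k$. If $\ell$ is a Lipschitz constant of $\sigma$, then

$$\|\sigma_k(X,Y)-\sigma_k(X',Y')\|\le\ell\big(\|X-X'\|+\varepsilon_k\|Y-Y'\|\big).$$

Apply the same theorem as $k\to\infty$. Since $\varepsilon_k\to0$, the limit does not depend on $Y$. Thus, along a subsequence,

$$\sigma_k(X,Y)\to\tau(X)\qquad\text{for all }(X,Y)\in M, \tag{4.5}$$

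where $\tau$ is continuous on $\mathbb S^r_+$.

Let $B^kd$ be the $X$-component of $D\pi(z^k)d$, and let $R^kd$ be its $Y$-component divided by $\varepsilon_k$. The maps $B^k$ converge to some $B$, whereas the maps $R^k$ may be unbounded. The identity $\pi\circ\sigma=\mathrm{id}$ gives

$$B^k\sigma_k(X,Y)=X,\qquad R^k\sigma_k(X,Y)=Y,\qquad B\tau(X)=X. \tag{4.6}$$

Moreover, $D\pi(z^k)$ maps $T^k$ into the contingent cone to $\Omega^r$ at $(t_k,0,0)$. Hence

$$R^kd\succeq0\quad\text{and}\quad B^kd-R^kd\succeq0\qquad\text{for all }d\in T^k. \tag{4.7}$$

*Step 3: Splitting the blocks.* Let $\Gamma$ be the convex hull of $\tau(\mathbb S^r_+)$. By (4.5), each point of $\Gamma$ is a limit of points $d^k\in T^k$, so $A_j\Gamma\subseteq N_j$. Let $P$ be the set of indices $j$ for which $A_j\Gamma$ meets $\operatorname{ri}N_j$, and let $D$ consist of the remaining indices.

For $j\in D$, the convex set $A_j\Gamma$ lies in a proper face $E_j$ of $N_j$, which is also a proper face of $K'_j$. Define $h_j(X):=A_j\tau(X)\in E_j$.

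Averaging one point of $\Gamma$ for each $j\in P$ gives $\bar d\in\Gamma$ with $A_P\bar d\in\operatorname{ri}N_P$. Choose $\bar d^k\in T^k$ with $\bar d^k\to\bar d$. For some $\gamma>0$ and all large $k$, we have $A_P^k\bar d^k\in\operatorname{ri}N_P$ and

$$\langle\lambda,A_P^k\bar d^k\rangle\ge\gamma\|\lambda\|\qquad\text{for all }\lambda\in N_P. \tag{4.8}$$

If $P$ or $D$ is empty, the corresponding terms below are zero.

*Step 4: Dual certificates.* Fix $v\in\mathbb R^r$. By (4.7), the functionals $v^T(R^kd)v$ and $v^T(B^kd-R^kd)v$ are nonnegative on

$$T^k=\{d\in T_D^k:A_P^kd\in N_P\}.$$

The point $\bar d^k$ is a Slater point for the constraint $A_P^kd\in N_P$, viewed in $\operatorname{span}N_P$. By Lagrange duality, there are $\lambda^k,\nu^k\in N_P$ such that, for all $d\in T_D^k$,

$$\langle\lambda^k,A_P^kd\rangle\le v^T(R^kd)v,\qquad\langle\nu^k,A_P^kd\rangle\le v^T(B^kd-R^kd)v. \tag{4.9}$$

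Adding these inequalities eliminates $R^k$:

$$a^k(d):=v^T(B^kd)v-\langle\lambda^k+\nu^k,A_P^kd\rangle\ge0\qquad\text{for all }d\in T_D^k.$$

Taking $d=\bar d^k$ and using (4.8), we see that $\lambda^k$ and $\nu^k$ are bounded. So the functionals $a^k$ are bounded as well.

We now use the error bound of the subsystem $D$. By (4.4), $a^k=\sum_{j\in D}\langle\mu_j^k,A_j^k\,\cdot\,\rangle$ with bounded $\mu_j^k\in N_j$. Pass to a subsequence, depending on $v$, along which all these multipliers converge. Let $\eta(v)\in N_P$ be the limit of $\lambda^k+\nu^k$, and put $a_j^v:=\langle\lim_k\mu_j^k,\cdot\rangle$. Evaluating the limiting identity at $\tau(X)$ gives

$$v^TXv=\langle\eta(v),A_P\tau(X)\rangle+\sum_{j\in D}a_j^v(h_j(X))\qquad\text{for all }X\succeq0. \tag{4.10}$$

For $(X,Y)\in M$, evaluate the first inequality in (4.9) at $\sigma_k(X,0)$ and the second at $\sigma_k(X,Y)$. Both points tend to $\tau(X)$. Adding the results and using (4.6), we obtain

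$$0\le\langle\eta(v),A_P\tau(X)\rangle\le v^T(X-Y)v\qquad\text{for all }(X,Y)\in M. \tag{4.11}$$

*Step 5: Removing the blocks in $P$.* If $r=1$, take $Y=X$ in (4.11). Then (4.10) reduces to (4.3).

Let $r\ge2$. Among the nonempty open subsets of $\mathbb R^r\setminus\{0\}$, choose $U$ so that the dimension of $\operatorname{span}\{\eta(v):v\in U\}$ is minimal. Every nonempty open subset of $U$ then yields the same span.

Let $X\succeq0$ satisfy $Xv_0=0$ for some $v_0\in U$. Fix $\delta>0$, and define

$$Q_v:=I-\frac{vv^T}{\|v\|^2},\qquad Y_v:=X+\delta I-Q_vXQ_v.$$

Since $Y_{v_0}=\delta I\in\operatorname{int}C_r$, we have $Y_v\in C_r$ for all $v$ in an open neighborhood $U'\subseteq U$ of $v_0$. For these $v$, the pair $(X+\delta I,Y_v)$ belongs to $M$, and $(X+\delta I-Y_v)v=Q_vXQ_vv=0$. By (4.11),

$$\langle\eta(v),A_P\tau(X+\delta I)\rangle=0\qquad\text{for all }v\in U'.$$

By the choice of $U$, this equality holds for all $v\in U$. Since $U$ does not depend on $\delta$, we may let $\delta\downarrow0$. The first term on the right of (4.10) therefore vanishes for all $v\in U$, which proves (4.3). ∎

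### 4.3. The lower bound.

THEOREM 4.4. *Let $r\ge1$. System (4.2) has rank $r$ and an error bound at every feasible point. Every Lipschitz reformulation of $\Omega^r$ at the origin that satisfies HEB has rank at least $r+1$.*

*Proof.* The error bound is Proposition 4.1. Suppose that such a reformulation has rank at most $r$, and apply Lemma 4.3. By (F1), the cones $E_j$ have rank at most $r-1$.

Since $U$ is open, we can choose $v_1,v_2,\dots\in U$ such that any $r$ of them are linearly independent. For $|S|=r-1$, let $X_S$ be the orthogonal projector onto $\{v_i:i\in S\}^\perp$. Identity (4.3) applies to $X_S$, because either $r=1$ or $\ker X_S$ meets $U$. Also, $v_i^TX_Sv_i=0$ if and only if $i\in S$. The functionals $a_j^{v_i}$ and the points $h_j(X_S)$ contradict Lemma 4.2. ∎

Combining the case $r=2$ with Theorem 3.1 gives the result for NSOCP.

COROLLARY 4.5. *System (1.1) satisfies RQN at every feasible point. No Lipschitz reformulation of its feasible set at the origin by Lorentz and scalar blocks is quasinormal.*

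Consequently, no such reformulation satisfies Robinson's condition, the pseudonormality of [16], or the condition of Guo, Ye, and Zhang, since each of them implies quasinormality.

## 5. Sharpness of the lower bound.

In this section, we show that the obstruction in Theorem 4.4 disappears if the rank is raised by one or if $\sigma$ is only required to be Hölder continuous.

### 5.1. One additional unit of rank.

THEOREM 5.1. *Suppose that system (2.1) has rank at most $r$ and an error bound at $\bar x$. Then $\Omega$ has a Lipschitz reformulation at $\bar x$ of rank at most $r+1$ that satisfies HEB. It has $p$ blocks and $p$ auxiliary variables, and the maps $\pi$ and $\sigma$ are linear.*

*Proof.* Choose $e_j$ so that the closed unit ball centered at $e_j$ lies in $K_j$. Then $\operatorname{dist}(y,K_j)\le\delta$ implies $y+\delta e_j\in K_j$. For $u\in\mathbb R^p$, put $s(u):=u_1+\dots+u_p$, and consider the system

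$$\big(G_j(x)-s(u)e_j,\ u_j\big)\in K_j\times\mathbb R_+,\qquad j=1,\dots,p. \tag{5.1}$$

At a feasible point we have $s(u)\ge0$, and hence $x\in\Omega$. So $\pi(x,u):=x$ and $\sigma(x):=(x,0)$ define a reformulation.

Consider a subsystem that omits some block $i$. Take the direction whose $x$-component is zero, whose $u_i$-component is $-p$, and whose other $u$-components equal $1$. The derivative of each block $j\ne i$ in this direction is $(e_j,1)$, an interior point of its cone. Thus the subsystem satisfies Robinson's condition and has an error bound.

It remains to treat the full system. Let $\delta$ be its residual at a point $(x,u)$ near $(\bar x,0)$, and let $u^+$ be the positive part of $u$. Then $\|u^+-u\|\le\delta$ and

$$G_j(x)-\big(s(u^+)-(p+1)\delta\big)e_j\in K_j\qquad\text{for all }j.$$

If $s(u^+)>(p+1)\delta$, scale $u^+$ down to a vector $u'$ with $s(u')=s(u^+)-(p+1)\delta$. Then $(x,u')$ is feasible and $\|u'-u^+\|\le(p+1)\delta$.

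Otherwise, $\|u^+\|\le(p+1)\delta$ and $G_j(x)+(p+1)\delta e_j\in K_j$ for all $j$. The original error bound gives $x'\in\Omega$ with $\|x'-x\|=O(\delta)$, and $(x',0)$ is feasible. In both cases, there is a feasible point within $O(\delta)$ of $(x,u)$. ∎

COROLLARY 5.2. *If an NSOCP system with blocks of dimension at most two satisfies RQN at $\bar x$, then its feasible set has a quasinormal Lipschitz reformulation at $\bar x$ with two-dimensional Lorentz blocks.*

*Proof.* The cone $\mathbb L_2$ is a rotation of $\mathbb R^2_+$. Split every block into scalar inequalities, and apply Theorems 3.1 and 5.1 with $r=1$. ∎

Thus the dimension of the cones in (1.1) is the smallest possible. In particular, no example from nonlinear programming could give Corollary 4.5.

### 5.2. Hölder reformulations.

PROPOSITION 5.3. *For every $r\ge1$ and $\alpha\in(0,1)$, the set $\Omega^r$ has an $\alpha$-Hölder reformulation at the origin that has rank $r$ and satisfies HEB.*

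*Proof.* Let $\Phi:\mathbb S^r\to\mathbb S^r_+$ apply the $C^1$ function $s\mapsto\max\{s,0\}^{1/\alpha}$ to the eigenvalues. Then $\Phi$ is $C^1$, and $X\mapsto X^\alpha$ is $\alpha$-Hölder on $\mathbb S^r_+$ [5, Sections V.3 and X.1]. Consider the system

$$Y\in C_r,\qquad t^2\Phi(W)-Y\succeq0,$$

with $\pi(t,W,Y):=(t,\Phi(W),Y)$ and $\sigma(t,X,Y):=(t,X^\alpha,Y)$. Each block alone has a surjective derivative with respect to $Y$, so it has an error bound. For the two blocks together, apply the proof of Proposition 4.1 with $X=\Phi(W)$. Here $X'=X$, so only $Y$ has to be moved. ∎

## 6. Descriptions in the original variables.

Merging $m$ scalar inequalities into the single block $\mathbb R^m_+$ turns an error bound into a hereditary one, at the cost of rank $m$. Theorem 5.1 reduces this rank to two. Without auxiliary variables, only a factor of two can be saved in the worst case.

For $m\ge3$ and $n:=m-2$, let $\Theta^m$ be the set of $(t,x,y)\in\mathbb R^n\times\mathbb R^n\times\mathbb R$ satisfying the $m$ inequalities

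$$x_i\ge0\quad(i=1,\dots,n),\qquad y\ge0,\qquad\sum_{i=1}^nt_i^2x_i-y\ge0. \tag{6.1}$$

THEOREM 6.1. *Let $m\ge3$.*

*(a) Suppose that $m$ scalar inequalities have an error bound at $\bar x$, that their gradients at $\bar x$ are nonzero, and that none of these gradients is a positive multiple of another. Then the feasible set has a description at $\bar x$ of rank $\lceil m/2\rceil$ that satisfies HEB.*

*(b) System (6.1) satisfies these hypotheses at the origin. Every description of $\Theta^m$ at the origin that satisfies HEB has rank at least $\lceil m/2\rceil$.*

*Proof.* (a) The hyperplanes orthogonal to the gradients divide the space into open chambers. For $d$ in a chamber, let $k(d)$ count the gradients that have positive inner product with $d$. By hypothesis, $k$ changes by at most one between adjacent chambers. Any two chambers are joined by a chain of adjacent ones, and $k(-d)=m-k(d)$. Hence $k(d)=\lfloor m/2\rfloor$ for some $d$.

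Merge the inequalities into two orthant blocks according to the sign of this inner product. The blocks satisfy Robinson's condition separately, with directions $d$ and $-d$. Together they form the original system, so HEB holds.

(b) The condition on the gradients is immediate. For the error bound, replace $x$ by $x^+$ and then project $y$ onto $[0,\sum_it_i^2x_i^+]$.

Consider a description $F_j(z)\in K'_j$ of rank $r$ that satisfies HEB, and let $N_J(z)$ and $T_J(z)$ refer to it. By Lemma 3.3, the cones

$$H_J:=DF_J(0)^TN_J(0)=T_J(0)^*$$

are closed. Let $\mathcal J$ be the family of sets $J$ with $|J|\le2$ and $(0,0,\pm1)\in H_J$. For $J\in\mathcal J$, put $W_J:=\{w\in\mathbb R^n_+:(0,w,0)\in H_J\}$. We claim that these closed sets cover $\mathbb R^n_+$.

It suffices to cover vectors $w$ with positive entries. For small $\varepsilon>0$, let $z_\varepsilon:=(t,0,0)$ with $t_i^2=\varepsilon w_i$. By Lemma 3.3 applied to (6.1), the dual of $\mathcal T_{\Theta^m}(z_\varepsilon)$ is generated by

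$$(0,e_i,0)\quad(i=1,\dots,n),\qquad\varphi:=(0,0,1),\qquad\varphi_\varepsilon:=(0,\varepsilon w,-1),$$

where the $e_i$ are the coordinate vectors. Let $\mathbf 1:=\sum_ie_i$. The tangent direction $(0,\mathbf 1,0)$ is orthogonal to $\varphi$ and has positive inner product with the other generators. So $\varphi$ spans an extreme ray of the dual cone. The direction $(0,\mathbf 1,\varepsilon\langle w,\mathbf 1\rangle)$ shows the same for $\varphi_\varepsilon$.

By Lemma 3.3 applied to the description, this dual cone is also the sum of the cones $DF_j(z_\varepsilon)^TN_j(z_\varepsilon)$. An extreme ray of the sum lies in one of the summands. Hence there is $J$ with $|J|\le2$ such that $T_J(z_\varepsilon)^*$ contains

$$\varphi,\qquad\varphi_\varepsilon,\qquad\text{and}\qquad\varepsilon^{-1}(\varphi+\varphi_\varepsilon)=(0,w,0).$$

The same $J$ occurs along some sequence $\varepsilon\downarrow0$. The error bound of the subsystem $J$ represents these three vectors with bounded multipliers in $N_J(z_\varepsilon)$, whose cluster points lie in $N_J(0)$. Therefore $J\in\mathcal J$ and $w\in W_J$, which proves the claim.

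Next, choose $w^1,\dots,w^n\in\mathbb R^n_+$ successively, with $w^i$ having support exactly $\{1,\dots,i\}$. Take $w^{i+1}$ so close to $w^i$ that every $W_J$ containing $w^{i+1}$ also contains $w^i$. This is possible because there are finitely many sets $W_J$ and they are closed. Fix $J\in\mathcal J$ with $w^n\in W_J$. Then $W_J$ contains every $w^i$.

The directions $(0,e_i,0)$ are tangent to $\Theta^m$ at the origin. Hence the $x$-coordinates of $DF_J(0)^T\mu$ are nonnegative for all $\mu\in N_J(0)$. For $i=0,\dots,n$, let $\mathcal F_i$ be the face of $N_J(0)$ on which the $x$-coordinates with index greater than $i$ vanish. The multipliers representing $(0,w^i,0)$ show that

$$\mathcal F_0\subsetneq\mathcal F_1\subsetneq\dots\subsetneq\mathcal F_n.$$

The face $\mathcal F_0$ contains multipliers with images $(0,0,1)$ and $(0,0,-1)$. It is therefore neither $\{0\}$ nor a ray, and its rank is at least two. By (F1), $m=n+2\le\operatorname{rank}K'_J\le2r$. ∎

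For example, $\Theta^5$ has no quasinormal description at the origin with Lorentz blocks of any dimensions. By Corollary 5.2, it does have a quasinormal Lipschitz reformulation with two-dimensional blocks.

## 7. Algorithmic consequences.

Theorem 6.11 of [16] has the following special case. Suppose that RQN holds at $\bar x$, that $x^k\to\bar x$, and that

$$\mu_j^k=\rho_j^kq_j(x^k),\qquad\nabla f(x^k)-\sum_{j=1}^pDG_j(x^k)^T\mu_j^k\to0, \tag{7.1}$$

where all blocks share one penalty parameter $\rho_j^k=\rho_k>0$. Then $\{\mu^k\}$ is bounded. This statement does not extend to arbitrary separate parameters at points that are not quasinormal.

PROPOSITION 7.1. *Let $\bar x$ be a feasible point of an NSOCP system that is not quasinormal, and let $f$ be $C^1$ with $\nabla f(\bar x)=0$. Then there are $x^k\to\bar x$ and $\rho_j^k\to\infty$, $j=1,\dots,p$, such that (7.1) holds and $\|\mu^k\|\to\infty$.*

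*Proof.* By Theorem 3.1, some subsystem $J$ has no error bound. Take $x^k$ from Lemma 2.3(b), so that

$$\theta_k:=\Big\|\sum_{j\in J}DG_j(x^k)^Tq_j(x^k)\Big\|\Big/\psi_J(x^k)\to0.$$

Put $M_k:=(\theta_k+1/k)^{-1/2}$. Set $\rho_j^k:=M_k/\psi_J(x^k)$ for $j\in J$, and $\rho_j^k:=(d_j(x^k)+1/k)^{-1/2}$ for $j\notin J$. Then $\|\mu_J^k\|=M_k\to\infty$, while $M_k\theta_k\to0$ and $\mu_j^k\to0$ for $j\notin J$. This gives (7.1). ∎

By Corollary 4.5, Proposition 7.1 applies to every Lipschitz NSOCP reformulation of (1.1) at the origin. In contrast, a common penalty parameter gives bounded multipliers for (1.1) itself. The proposition concerns arbitrary parameter sequences, and we do not claim that a particular update rule produces them.

## 8. Conclusions.

The gap between quasinormality and relaxed quasinormality in NSOCP cannot be closed by Lipschitz reformulations. It can be closed when all blocks have dimension at most two, but three blocks of dimension three already give an obstruction. Over symmetric cones, making an error bound hereditary by a Lipschitz reformulation costs exactly one unit of rank in the worst case. In the original variables, the required rank can grow linearly with the number of constraints.

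Two questions are not settled here. By Theorem 3.1, quasinormality and RQN coincide for a single block, and we do not know whether the phenomenon of Corollary 4.5 occurs with two blocks. We also do not know whether Theorem 6.1(a) holds without its assumption on the gradients.
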